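# The discrete log-concave MLE converges pointwise under every distribution on $\mathbb Z^d$ if and only if $d\le 2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jankowski and Tian (2018) proved that the log-concave maximum likelihood estimator on $\mathbb Z^d$ converges almost surely, under hypotheses that include a finite mean. We study the same estimator with no assumption on the sampling distribution. For $d\le2$ it always converges almost surely in $l_k$, for every $1<k\le\infty$, to a deterministic limit that we identify. If the mean is infinite, this limit has mass less than one, but it need not be zero. For $d\ge3$, no moment condition of lower order than the mean guarantees convergence, even in probability at a single point. In every dimension, a finite mean is necessary and sufficient for convergence in $l_1$. When the mean is infinite, the limiting masses that the estimator gives to certain explicit cells solve a linear program.

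*Key words and phrases:* Consistency, convex order, heavy tails, log-concave, maximum likelihood estimation, misspecification.

## 1. Introduction

Log-concave maximum likelihood needs no tuning parameter, and it can be applied to data that are far from log-concave. Its behaviour under misspecification is therefore a basic question. For densities on $\mathbb R^d$, Cule and Samworth (2010) and Dümbgen, Samworth and Schuhmacher (2011) showed that the maximum likelihood estimator (MLE) converges to the Kullback–Leibler projection of the truth. Balabdaoui et al. (2013) proved the analogue for probability mass functions (PMFs) on $\mathbb Z$. Jankowski and Tian (2018, Theorem 4.1) extended it to $\mathbb Z^d$, with almost sure convergence in the Hellinger distance and in $l_k$ for $1\le k\le\infty$.

All of these theorems require a finite mean. Log-concave distributions have exponential tails; see Pafis (2026, Theorem 1.1) for the lattice case. With an infinite mean, every candidate therefore has expected log-likelihood $-\infty$, and there is no projection (compare Dümbgen et al., 2011, Theorem 2.2). The MLE still exists for every sample. We determine how much of the convergence theorem survives.

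- For $d\le2$ and $k>1$, the moment assumption can be removed completely (Theorem 4.3). With an infinite mean, the limit is either zero or a penalized projection carried by at most two boundary lines.
- For $d\ge3$, it cannot be replaced by $\mathbb E\,\omega(|X|)<\infty$ for any function $\omega(t)=o(t)$ (Theorem 4.4).
- For $k=1$ and for the Hellinger distance, it is necessary in every dimension (Theorem 4.2).

These results rest on Theorem 4.1, which applies to every distribution on $\mathbb Z^d$ with infinite mean. The guiding idea is the duality between log-concave likelihood and maximum entropy (Koenker and Mizera, 2010). Extreme observations allow the estimator to gain entropy by spreading mass thinly, and the available gain differs between faces of the convex hull of the support. The lattice limits how much mass can be moved to the profitable faces, and what remains can form persistent atoms. In three dimensions, two faces can compete for the same mass.

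Section 2 contains the geometry, Section 3 the estimates for the MLE, and Section 4 the limit theorems. Background and proofs are in the appendices.

## 2. Discrete log-concavity

Let $X$ have an arbitrary PMF $p_0$ on $\mathbb Z^d$, with support $S$. Let $K=\operatorname{conv}S$, which need not be closed. We write $Pg=\sum_zp_0(z)g(z)$ and $P(g;A)=P(g1_A)$. The Euclidean norm is $|\cdot|$.

### 2.1 Definition and a tail bound

We call a PMF *log-concave* if it is the restriction to $\mathbb Z^d$ of $e^{-h}$ for a convex $h:\mathbb R^d\to(-\infty,\infty]$. The extendible log-concave (eLC) class of Jankowski and Tian (2018) also requires $h$ to be closed. The two notions agree for finite supports, so they give the same MLE.

The wider notion is needed to describe limits. For example, take $h(x,0)=2|x|$ and $h(x,1)=|x|$ on $\mathbb Z\times\{0,1\}$. This function has a convex extension but no closed one, since convexity forces $h(x,1/m)\le|x|$ for all integers $x$ and $m\ge1$.

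The following lemma is a uniform and quantitative form of the tail bound of Pafis (2026), with a different proof.

**Lemma 2.1.** *There are a finite set $A\subset K$ and a constant $C$, depending only on $K$, with the following property. If $h:K\to[0,\infty]$ is convex, $\sum_{z\in K\cap\mathbb Z^d}e^{-h(z)}\le1$, and $h\le b$ on $A$, then*
$$|z|\le Ce^{b}\{1+h(z)\},\qquad z\in K\cap\mathbb Z^d .$$

### 2.2 Faces and cells

A nonempty face $F$ of $K$ is *light* if $P(|z|;F)<\infty$, and *heavy* otherwise. Put
$$L_F=\{u\in\mathbb Z^d:P(|u\cdot z|;F)<\infty\},$$
and let $\rho_F$ be the orthogonal projection onto the span of $L_F$. This span is rational, so $\rho_F(\mathbb Z^d)$ is discrete. The group $L_F$ grows as $F$ shrinks.

For $x\in K$, set $F_0=K$. Let $F_{j+1}$ be the preimage in $F_j$, under $\rho_{F_j}$, of the smallest face of $\rho_{F_j}(F_j)$ containing $\rho_{F_j}x$. Each $F_j$ is a face of $K$. The dimension drops until the sequence becomes constant, so $F_{d+1}=F_d$.

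The *label* of $x$ is $(\rho_{F_0}x,\dots,\rho_{F_d}x)$. Its first $j$ entries determine $F_j$. A *cell* is a level set of the label that contains a lattice point. Thus each cell has the form
$$c=\{x\in F_c:\rho_{F_c}x=y_c\},\qquad y_c\in\operatorname{ri}\rho_{F_c}(F_c),\tag{2.1}$$
where $F_c$ is the final face and ri denotes relative interior. The cells are disjoint, countable in number, and cover $K\cap\mathbb Z^d$.

A cell is called light or heavy according to $F_c$, and *interior* if $F_c=K$. Light cells are single points.

Let $\mathcal D$ be the set of probability vectors $\nu$ on the cells such that
$$\sum_c\nu(c)\inf_{x\in c}g(x)\le Pg\qquad\text{for every convex }g:K\to[0,\infty).\tag{2.2}$$
This set depends only on $p_0$.

## 3. Maximum likelihood estimation

Let $X_1,X_2,\dots$ be independent copies of $X$. Let $\bar p_n$ be the empirical PMF and $\hat p_n$ the MLE. Sums against them are denoted by $P_n$ and $\hat P_n$.

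By Jankowski and Tian (2018, Lemmas B.2 and B.3), $\hat p_n=e^{-h_n}$, where $h_n$ minimizes
$$\Phi_n(h)=P_nh+\sum_{z\in\mathbb Z^d}e^{-h(z)}$$
and $-h_n$ is a tent function. That is, $h_n$ is the largest convex function with its values at the observations. In particular, $h_n\ge0$ on $\mathbb R^d$, and $h_n=\infty$ outside the convex hull of the data. The minimum may be taken over all convex $h$, because passing to the largest convex function with the same values at the data cannot increase $\Phi_n$.

Let $H_n=\hat P_nh_n$ be the entropy of the MLE. Part (i) below is standard; see Dümbgen et al. (2011, Remark 2.3) and Jankowski and Tian (2018, Lemma 3.1).

**Lemma 3.1.**

1. *We have $P_nh_n=H_n$, and $\hat P_ng\le P_ng$ for every convex $g:K\to\mathbb R$.*
2. *For each finite $A\subset K$ there is a nonrandom $C$ such that, almost surely, $h_n\le CH_n$ on $\operatorname{conv}A$ for all large $n$.*

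We measure the spread of the data in a face $F$ by
$$Z_n(F)=[-1,1]^d+\frac1n\sum_{i\le n:\,X_i\in F}[-X_i,X_i],\qquad v_n(F)=\log\operatorname{vol}Z_n(F),$$
where the sum is a Minkowski sum of segments. Put $v_n=v_n(K)$, so that $0<v_n(F)\le v_n$.

The support function of $Z_n(F)$ is $\|u\|_1+P_n(|u\cdot z|;F)$. Hence $Z_n(F)$ contains the unit ball and has circumradius comparable to $1+P_n(|z|;F)$. It follows that
$$\log\{1+P_n(|z|;F)\}-C_d\le v_n(F)\le d\log\{1+P_n(|z|;F)\}+C_d.\tag{3.1}$$
Almost surely, $v_n(F)$ is bounded if $F$ is light and tends to infinity if $F$ is heavy.

**Lemma 3.2.** *For every face $F$ and every $A\subset F$,*
$$\hat P_n(h_n;A)\le\hat P_n(A)\,v_n(F)+C_d .$$

**Lemma 3.3.** *Suppose $\mathbb E|X|=\infty$. There is a nonrandom $\kappa>0$ such that, almost surely:*

1. *$\kappa\le\liminf H_n/v_n\le\limsup H_n/v_n\le1$;*
2. *for every cell $c$, $\inf_{x\in c}h_n(x)\ge v_n(F_c)-o(v_n)$.*

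## 4. Asymptotic properties

### 4.1 Arbitrary dimension

Define the cell masses and weights
$$\nu_n(c)=\hat P_n(c),\qquad\theta_n(c)=v_n(F_c)/v_n\in(0,1].$$

**Theorem 4.1.** *Suppose $\mathbb E|X|=\infty$. Almost surely, every subsequence has a further subsequence along which $\nu_n\to\nu$ in $l_1$ and $\theta_n\to\theta$ coordinatewise. Along any such subsequence, $\nu\in\mathcal D$,*
$$\lim\frac{H_n}{v_n}=\sum_c\nu(c)\theta(c)=\max_{\nu'\in\mathcal D}\sum_c\nu'(c)\theta(c)\ge\kappa,\tag{4.1}$$
*and $\hat p_n\to0$ uniformly on the union of the cells with $\theta(c)>0$.*

Let $\alpha$ be the supremum over $\nu\in\mathcal D$ of the total mass of the interior cells.

**Corollary 4.1.** *Suppose $\mathbb E|X|=\infty$. The following hold almost surely.*

1. *Every pointwise limit point of $\hat p_n$ has mass at most $1-\max(\alpha,\kappa)$.*
2. *If $\alpha=1$, then $\|\hat p_n\|_k\to0$ for $1<k\le\infty$. This applies if $K=\mathbb R^d$ or $L_K=\{0\}$.*
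3. *If every cell is interior or light, in particular if every proper face of $K$ is light, then every pointwise limit point has mass exactly $1-\alpha$.*
4. *Suppose that $\theta_n$ converges to a nonrandom $\theta$ that is positive on the heavy cells, and that all maximizers in (4.1) agree on the light cells. Then $\hat p_n$ converges in $l_k$, $1<k\le\infty$, to their common restriction to the light cells.*

**Example 4.1.** Let $d\ge2$ and $X=(T,N)$. Here $N$ is Poisson with mean $\lambda>0$, and $T$ is a sum of $N$ independent, identically distributed claims in $\mathbb Z^{d-1}$, independent of $N$. Suppose that no nonzero integer combination of the coordinates of a claim has a finite mean.

The cells are the origin, which is light, and the interior cells $K\cap\{x_d=j\}$, $j\ge1$. Taking $g(x)=x_d$ in (2.2) gives $\alpha\le\lambda$. For any $g$ in (2.2), the function $t\mapsto\inf\{g(x):x_d=t\}$ is convex. By Jensen's inequality, the law on $\{\lfloor\lambda\rfloor,\lceil\lambda\rceil\}$ with mean $\lambda$ therefore belongs to $\mathcal D$. So $\alpha=\min(1,\lambda)$, and
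$$\hat p_n\to(1-\lambda)_+1_{\{0\}}\quad\text{in }l_k,\ k>1,\text{ almost surely.}$$
The true mass at the origin is $e^{-\lambda}$.

**Theorem 4.2.** *Let $d\ge1$.*

1. *If $\mathbb E|X|<\infty$, then $P\log q$ has a unique maximizer $\hat p_0$ among log-concave PMFs $q$. For some $a>0$, $\sum_ze^{a|z|}|\hat p_n(z)-\hat p_0(z)|\to0$ almost surely.*
2. *If $\mathbb E|X|=\infty$, then almost surely no subsequence of $\hat p_n$ converges in $l_1$ or in the Hellinger distance.*

Part (i) is essentially the theorem of Jankowski and Tian, in the weighted norm of Cule and Samworth (2010). Part (ii) is its converse.

### 4.2 Dimensions one and two

Call a surjective affine map $y:\mathbb Z^2\to\mathbb Z$ *retaining* if
$$y\ge0\text{ on }S,\qquad\mathbb E\,y(X)<1,\qquad\mathbb E\big(|X|;\,y(X)=0\big)<\infty .$$
Complete such a map to affine lattice coordinates $(x,y)$, and put $b=P(y-1)_+$. For convex sequences $f:\mathbb Z\to(-\infty,\infty]$ with $0<\sum e^{-f}<\infty$, define
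$$J(f)=\sum_xp_0(x,0)f(x)+\sum_xe^{-f(x)}-b\min f .$$

**Theorem 4.3.** *Let $d\le2$, and let $p_0$ be any PMF on $\mathbb Z^d$. There is a nonrandom $q$ such that, almost surely,*
$$\|\hat p_n-q\|_k\to0\qquad\text{for all }1<k\le\infty .$$
*If the mean is finite, then $q=\hat p_0$. If it is infinite and $d=1$, then $q=0$.*

*If the mean is infinite and $d=2$, there are at most two retaining maps. For each of them, $J$ has a unique minimizer $f$, and*
$$q(x,0)=e^{-f(x)},\qquad\sum_xq(x,0)=1-\mathbb E\,y(X).$$
*The limit $q$ vanishes off the zero lines of the retaining maps.*

On a retaining line, the rest of the distribution thus affects the limit only through the number $b$.

### 4.3 Higher dimensions

**Theorem 4.4.** *Let $d\ge3$, and let $\omega:[0,\infty)\to[0,\infty)$ satisfy $\omega(t)/t\to0$ as $t\to\infty$. There are a PMF $p_0$ on $\mathbb Z^d$ with $\mathbb E\,\omega(|X|)<\infty$, a point $z^*$ with $p_0(z^*)\ge1/4$, and nonrandom $n_1<n_2<\cdots$ such that, almost surely,*
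$$\hat p_{n_{2j+1}}(z^*)\to p_0(z^*),\qquad\hat p_{n_{2j}}(z^*)\to0 .$$
*In particular, $\hat p_n(z^*)$ does not converge in probability.*

# Appendices

## A Appendix: some background from convex analysis

A *face* of a convex set $K$ is a convex subset that contains every segment of $K$ whose relative interior it meets. We use the elementary properties in Rockafellar (1970, Section 18). A face of $K=\operatorname{conv}S$ satisfies $F=\operatorname{conv}(S\cap F)=K\cap\operatorname{aff}F$, so there are countably many faces.

If a convex function is replaced on a face by a larger convex function, the result is convex. In particular, $g1_F$ is convex on $K$ whenever $g\ge0$ is convex on the face $F$.

**Theorem A.1** (John, 1948). *Let $Z$ be an origin-symmetric convex body in an $m$-dimensional Euclidean space with unit ball $B$. There is a symmetric positive definite $M$ with $MB\subset Z\subset\sqrt m\,MB$.*

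**Theorem A.2** (van der Corput; see Cassels, 1959, Chapter III). *Let $\Lambda$ be a full-rank lattice in an $m$-dimensional Euclidean space. An origin-symmetric convex body $Z$ contains at least $\operatorname{vol}(Z)/(2^m\det\Lambda)$ points of $\Lambda$.*

## B Appendix: Proofs

We work on a single event of probability one. On it, the strong law holds for the indicators of points, for $|z|1_F$, $|\rho_Fz|1_F$ and $|u\cdot z|1_F$ with $F$ a face and $u\in\mathbb Z^d$, and for countably many further nonrandom functions specified below. Infinite limits are allowed. Constants may change from line to line.

Since $\|w\|_k^k\le\|w\|_\infty^{k-1}\|w\|_1$, statements about $1<k\le\infty$ need only be proved for $k=\infty$.

### B.1 Proofs from Section 2

*Proof of Lemma 2.1.* Split $K\cap\mathbb Z^d$ into its finitely many residue classes modulo $d+1$, a device familiar from lattice Helly-type theorems. It suffices to treat one class $R$, which we may assume has more than one point.

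Choose $z_0,\dots,z_d\in R$, with repetitions allowed, whose affine hull is $\operatorname{aff}R$, and put them in $A$. Their centroid $a$ is a lattice point. It is the centre of a closed ball $B$ of $\operatorname{aff}R$, of some radius $r>0$, contained in their convex hull. Thus $h\le b$ on $B$.

Let $z\in R\setminus\{a\}$ with $h(z)<\infty$, and put $x=a+(z-a)/\{1+h(z)\}$. By convexity, $h\le b+1$ on $\operatorname{conv}(B\cup\{x\})$. This set therefore contains at most $e^{b+1}$ lattice points. It also contains the cylinder
$$\{a+t(x-a)+w\in\operatorname{aff}R:\ 0\le t\le\tfrac12,\ w\perp x-a,\ |w|\le r/2\}.$$
The union of this cylinder with its reflection through $a$ is a symmetric convex body, and the reflection preserves the lattice. By Theorem A.2, applied in $\operatorname{aff}R$, the cylinder contains at least $|x-a|/C$ lattice points. Hence $|z-a|\le Ce^{b+1}\{1+h(z)\}$. Since $b\ge0$, the lemma follows. ∎

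### B.2 Proofs from Section 3

*Proof of Lemma 3.1.* For (i), differentiate $\Phi_n(th_n)$ at $t=1$ and $\Phi_n(h_n+tg)$ at $t=0+$.

For (ii), $A$ lies in the convex hull of finitely many points $z\in S$. At each of them, $h_n(z)\le H_n/\bar p_n(z)\le2H_n/p_0(z)$ for large $n$. ∎

*Proof of Lemma 3.2.* Take $M$ from Theorem A.1 for $Z_n(F)$, and put $g(z)=|M^{-1}z|$. The formula for the support function gives $P_n(|u\cdot z|;F)\le\sqrt d\,|Mu|$. By Lemma 3.1(i),
$$\hat P_n(g;F)\le P_n(g;F)\le\sum_{j=1}^dP_n(|M^{-1}e_j\cdot z|;F)\le d^{3/2}.$$
Since $Z_n(F)$ contains the unit ball, $g$ is $\sqrt d$-Lipschitz. Comparing the sum with an integral gives
$$N:=\sum_ze^{-g(z)}\le C_d\det M\le C_de^{v_n(F)}.$$
Now sum the inequality $-p\log p\le-p\log r+r$ over $A\cap\mathbb Z^d$, with $p=\hat p_n(z)$ and $r=e^{-g(z)}/N$. ∎

*Proof of Lemma 3.3.* (i) By (3.1), $v_n\to\infty$. Lemma 3.2 gives $H_n\le v_n+C_d$. Lemmas 2.1 and 3.1 give $P_n|z|\le Ce^{CH_n}(1+H_n)$ for large $n$, with $C$ nonrandom. Hence $v_n\le C(1+H_n)$ by (3.1).

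(ii) Write $F=F_c$ and $\rho=\rho_F$. If $F$ is light, the claim follows from $h_n\ge0$. Otherwise, let $V$ be the linear space parallel to $F$, fix $z_F\in S\cap F$, and put
$$W_n=\frac1n\sum_{i\le n:\,X_i\in F}[-(X_i-z_F),\,X_i-z_F]\subset V .$$
For large $n$, $W_n$ contains a fixed ball of $V$ about the origin. Also, $Z_n(F)$ lies within a bounded distance of $W_n$. Therefore
$$e^{v_n(F)}\le C\operatorname{vol}_V(W_n).\tag{B.1}$$

*Step 1: a large set on which $h_n=O(H_n)$.* Put $m_n=z_F+\frac12P_n(z-z_F;F)$. Every point of $m_n+\frac12W_n$ is a convex combination of $z_F$ and the $X_i$, with weight at most $1/n$ on each $X_i$. On this set, $h_n\le h_n(z_F)+H_n\le CH_n$.

The sequence $\rho m_n$ is bounded. By (2.1), there is a finite $A\subset F$ such that $\rho(\operatorname{conv}A)$ is a neighbourhood of $y_c$ in $\operatorname{aff}\rho(F)$. For a small fixed $t\in(0,1)$, we can thus find $a_n\in tm_n+(1-t)\operatorname{conv}A$ with $\rho a_n=y_c$. Then $a_n\in c$, and convexity and Lemma 3.1(ii) give
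$$h_n\le CH_n\quad\text{on }a_n+\tfrac t2W_n.\tag{B.2}$$

*Step 2: counting lattice points.* We claim that for each $\lambda>0$ and all large $n$,
$$\#\{(x+\lambda W_n)\cap\mathbb Z^d\}\ge\operatorname{vol}_V(W_n)/C_\lambda\qquad\text{for every }x\in c.\tag{B.3}$$
We use Poisson summation with a positive definite test function, as in Siegel (1935).

Let $\Lambda=\mathbb Z^d\cap V$, let $\Lambda^*$ be its dual lattice in $V$, and fix $z_c\in c\cap\mathbb Z^d$. Take $M_n$ from Theorem A.1 for $W_n$. Choose a smooth $\chi:V\to[0,1]$, supported in the ball of radius $\lambda$, with Fourier transform $\hat\chi\ge0$ and $\hat\chi(0)>0$. A multiple of the self-convolution of an even bump function will do. The left side of (B.3) is at least
$$\sum_{w\in\Lambda}\chi\big(M_n^{-1}(z_c+w-x)\big)=\frac{\det M_n}{\det\Lambda}\sum_{\xi\in\Lambda^*}\hat\chi(M_n\xi)\,e^{2\pi i\,\xi\cdot(z_c-x)}.$$

Since $\Lambda$ is a direct summand of $\mathbb Z^d$, each $\xi\in\Lambda^*$ acts on $V$ as some $u\in\mathbb Z^d$ does. If $u\in L_F$, then $\xi\cdot(z_c-x)=0$, because $\rho z_c=\rho x$. These terms are nonnegative, and their sum is at least $\hat\chi(0)$.

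If $u\notin L_F$, then
$$\sqrt d\,|M_n\xi|\ge P_n(|u\cdot(z-z_F)|;F)\to\infty .$$
Moreover, $|M_n\xi|\ge|\xi|/C$ for all $\xi$ and all large $n$. As $\hat\chi$ decays rapidly, dominated convergence shows that the absolute values of these terms sum to $o(1)$. This bound does not involve $x$, and (B.3) follows.

*Step 3.* Fix $\eta\in(0,1)$ and $x\in c$. By (B.2), $h_n\le h_n(x)+C\eta H_n$ on
$$(1-\eta)x+\eta a_n+\tfrac{\eta t}2W_n,$$
a set whose centre lies in $c$. Since $\sum e^{-h_n}=1$, (B.1) and (B.3) yield
$$h_n(x)\ge v_n(F)-C\eta H_n-C_\eta$$
for large $n$, uniformly in $x\in c$. Here $C$ does not depend on $\eta$. Use (i) and let $\eta\downarrow0$. ∎

### B.3 Proofs from Section 4

*Proof of Theorem 4.1.* *Compactness.* For each face $F$, Lemma 3.1(i) gives $\hat P_n(|\rho_Fz|;F)\le P_n(|\rho_Fz|;F)$, which is bounded in $n$. So the first entry of the label is tight under $\hat p_n$, and it takes values in a discrete set.

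Each value of the first $j$ entries determines $F_j$, and the same bound with $F=F_j$ controls the next entry. By induction, for every $\varepsilon>0$ some finite family of cells has $\nu_n$-mass at least $1-\varepsilon$ for all $n$. This gives the required subsequences.

Fix one, with limits $\nu$ and $\theta$. Passing to a further subsequence, assume $H_n/v_n\to\tau\in[\kappa,1]$. It is enough to identify $\tau$.

*Feasibility.* By Fatou's lemma, each constraint in (2.2) defines a closed subset of the separable metric space of probability vectors on the cells. By the Lindelöf property, countably many nonrandom $g$ suffice to define $\mathcal D$. For each of them,
$$\sum_c\nu_n(c)\inf_cg\le\hat P_ng\le P_ng\to Pg .$$
Hence $\nu\in\mathcal D$.

*Upper bound.* Apply Lemma 3.2 to each cell in a finite family, and with $F=K$ to the complement of their union. Divide by $v_n$, let $n\to\infty$, and then enlarge the family. This gives $\tau\le\sum_c\nu(c)\theta(c)$.

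*Lower bound.* By Lemmas 3.1(ii) and 3.3(i), we may assume that $h_n/v_n$ converges at every point of $S$. The function $g=\limsup h_n/v_n$ is finite, nonnegative and convex on $K$. Fatou's lemma gives $Pg\le\tau$, and Lemma 3.3(ii) gives $\inf_cg\ge\theta(c)$. Thus $\sum_c\nu'(c)\theta(c)\le\tau$ for every $\nu'\in\mathcal D$. Together with feasibility and the upper bound, this proves (4.1).

Finally, Lemma 3.3(ii) shows that $\hat p_n\to0$ uniformly on each cell with $\theta(c)>0$. Tightness extends this to their union. ∎

*Proof of Corollary 4.1.* Pass to a subsequence as in Theorem 4.1. A pointwise limit vanishes on the cells with $\theta>0$, and it gives mass at most $\nu(c)$ to any other cell. Since $\theta\le1$, with equality on interior cells, (4.1) gives
$$\nu\{\theta>0\}\ge\sum_c\nu(c)\theta(c)\ge\max(\alpha,\kappa).$$
This proves (i). With the last assertion of Theorem 4.1, it also proves (ii). If $K=\mathbb R^d$ or $L_K=\{0\}$, all cells are interior, so $\alpha=1$.

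On the light cells, which are points, $\theta=0$ and $\hat p_n\to\nu$ in $l_1$. In (iii), $\theta$ is therefore the indicator of the interior cells, and these have $\nu$-mass $\alpha$. In (iv), all the subsequences have the same uniform limit. ∎

*Proof of Theorem 4.2.* Part (ii) follows from Corollary 4.1(i), because a limit in either distance has mass one.

For (i), comparison with the PMF proportional to $e^{-|z|}$ shows that $\limsup H_n$ is at most a nonrandom constant. By Lemmas 2.1 and 3.1(ii), there is $a>0$ with $\hat p_n(z)\le e^{1-2a|z|}$ for large $n$. So every subsequence has a further subsequence converging in the weighted norm to a PMF $q$. Along it, $q=\exp(-\limsup h_n)$, which is log-concave.

Fix in advance a sequence $q_j$ of log-concave PMFs for which $P\log q_j$ tends to its supremum. Fatou's lemma and the strong law give
$$P\log q\ge\limsup_nP_n\log\hat p_n\ge\sup_jP\log q_j .$$
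Thus $q$ is a maximizer. If $q'\ne q$ were another, then $\sum\sqrt{qq'}<1$, and the normalized geometric mean would do strictly better. So the maximizer is unique and the whole sequence converges. ∎

*Proof of Theorem 4.3.* By Theorem 4.2, we may assume that the mean is infinite. Suppose first that $L_K=\{0\}$ or that $S$ lies in a line. Then there is a single cell, which is interior, and there is no retaining map. Corollary 4.1(ii) gives $q=0$.

Otherwise $d=2$ and $L_K$ has rank one. The MLE is equivariant under affine automorphisms of the lattice, so we may choose coordinates $(x,y)$ with $P|y|<\infty$ and $P|x|=\infty$. A retaining map is integrable and takes the value zero on $S$. It must therefore be $y-\min_Sy$ or $\max_Sy-y$.

The lattice points of $K$ in a row strictly between $\inf_Sy$ and $\sup_Sy$ lie in one interior cell. Also, $y$ is tight under $\hat p_n$. By Lemma 3.3(ii), $\hat p_n\to0$ uniformly off the extreme rows. By symmetry, it remains to treat a lowest row, which we place at $y=0$.

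Write $f_n(x)=h_n(x,0)$. For large $n$, this function attains its minimum $m_n\ge0$ over $\mathbb R$ at an integer $x_n$. Let $b_n$ and $J_n$ be defined like $b$ and $J$, with $\bar p_n$ in place of $p_0$.

*Step 1: reduction.* Suppose $y$ is retaining. Then
$$\hat P_n(y=0)\ge1-P_ny\to1-Py>0,$$
while $\hat P_n(|x|;y=0)\le P_n(|x|;y=0)$ is bounded. So a fixed finite part of row zero has mass bounded away from zero, and $m_n$ is bounded.

It therefore suffices to prove the following claim. *If $m_n$ is bounded along a subsequence, then $y$ is retaining, $J$ has a unique minimizer $f$, and $e^{-f_n}\to e^{-f}$ in $l_1$ along a further subsequence.* Indeed, if $y$ is not retaining, the claim gives $m_n\to\infty$, so that $\hat p_n\to0$ uniformly on row zero.

From now on, $m_n$ is bounded. Put $r_n=P_n(|x-x_n|;y=0)$. We first show that $Py<1$ and that
$$J_n(f_n)\le J_n(\tilde f_n)+\varepsilon r_n+o(1)\tag{B.4}$$
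for every fixed $\varepsilon\in(0,1]$ and every sequence $\tilde f_n$ in the domain of $J$ with $\min\tilde f_n$ bounded.

If $S$ lies in rows zero and one, then $Py<1$ and $b_n=0$. Both rows are faces of $K$, so the minimization of $\Phi_n$ separates between them, and $f_n$ minimizes $J_n$. Thus (B.4) holds in that case. Steps 2 and 3 treat the case $\sup_Sy\ge2$.

*Step 2: the rows above row one empty out.* The ratio $|x|/(1+y)$ is unbounded on $S$. Joining points where it is large to a fixed point of $S$ in row zero, or in a row above row one, shows that $K\cap\{y=1\}$ is unbounded. This row therefore contains lattice points and is an interior cell. By Lemma 3.3(ii),
$$s_n:=\min_{x\in\mathbb R}h_n(x,1)\to\infty,\qquad\delta_n:=e^{m_n-s_n}\to0 .$$
For $j\ge1$, convexity along the segment from $(x_n,0)$ to $(x,j)$ gives
$$e^{-h_n(x,j)}\le\delta_n^{\,j-1}\exp\{-h_n(x_n+(x-x_n)/j,\,1)\}\le\delta_n^{\,j-1}e^{-s_n}.\tag{B.5}$$

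For a nonnegative unimodal function on $\mathbb R$, the sum over $\mathbb Z$ and the integral differ by at most the supremum. Hence $\int e^{-h_n(x,1)}dx\le2$, and (B.5) gives
$$\hat P_n(y=j)\le3j\,\delta_n^{\,j-1}.\tag{B.6}$$
Thus $\hat P_n(y-1)_+\to0$. Since $\hat P_ny=P_ny$,
$$e^{-m_n}\le\hat P_n(y=0)=1-P_ny+\hat P_n(y-1)_+\to1-Py .$$
So $Py<1$.

*Step 3: row zero can be replaced.* Put $\Delta_n=\min\tilde f_n-m_n$, which is bounded, and interpolate $\tilde f_n$ linearly. The function
$$h_n^\varepsilon(x,y)=\inf_{w\in\mathbb R}\{h_n(w,y)+\varepsilon|x-w|\}$$
is convex and at most $h_n$. Define $\tilde h_n=\infty$ for $y<0$, and
$$\tilde h_n(x,y)=\begin{cases}\tilde f_n(x)+\varepsilon|x-x_n|,&y=0,\\ h_n^\varepsilon(x,y)+\Delta_n(1-y),&y>0.\end{cases}$$
We have $h_n^\varepsilon(x,0)+\Delta_n\le\min\tilde f_n+\varepsilon|x-x_n|\le\tilde h_n(x,0)$. So $\tilde h_n$ arises by raising a convex function on a face of the half-plane, and it is convex.

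On a row where $h_n$ is not identically infinite, $h_n^\varepsilon$ equals $h_n$ on an interval and has slopes $\pm\varepsilon$ outside it. By (B.5), passing to $h_n^\varepsilon$ adds at most $4\varepsilon^{-1}\delta_n^{j-1}e^{-s_n}$ to the mass of row $j$. With (B.6), this gives
$$\sum_{j\ge1}\sum_xe^{-\tilde h_n(x,j)}\le\sum_{j\ge1}e^{\Delta_n(j-1)}\Big\{\hat P_n(y=j)+\frac4\varepsilon\,\delta_n^{\,j-1}e^{-s_n}\Big\}=\hat P_n(y\ge1)+o(1).$$
Also,
$$P_n(\tilde h_n;y\ge1)\le P_n(h_n;y\ge1)-\Delta_nb_n .$$
Substituting both bounds into $\Phi_n(h_n)\le\Phi_n(\tilde h_n)$ gives (B.4).

*Step 4: identification.* If $f_n(x)<\infty$, then $f_n\le m_n+1$ on the segment from $x_n$ to $x_n+(x-x_n)/\{1+f_n(x)\}$. This segment contains at most $e^{m_n+1}$ integers, one of which is its endpoint $x_n$. Hence
$$f_n(x)\ge\gamma|x-x_n|-1\tag{B.7}$$
for some fixed $\gamma\in(0,1]$.

Apply (B.4) with $\varepsilon=\gamma/3$ and $\tilde f_n(x)=\gamma|x-x_n|/3$. This gives $\gamma r_n\le\frac23\gamma r_n+O(1)$, so $r_n$ is bounded. Row zero contains an atom of $p_0$, so $x_n$ is bounded too. By Fatou's lemma, $P(|x|;y=0)<\infty$. Thus $y$ is retaining.

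By (B.7), along a further subsequence $e^{-f_n}\to e^{-f}$ in $l_1$ and $m_n\to\min f$, for some $f$ in the domain of $J$. Let $f^{(i)}$ be a minimizing sequence for $J$, fixed in advance. Fatou's lemma, (B.4) and the strong law give
$$J(f)\le\liminf_nJ_n(f_n)\le J(f^{(i)})+\varepsilon\sup_nr_n .$$
Letting $\varepsilon\downarrow0$ and $i\to\infty$ shows that $f$ minimizes $J$.

The map $f\mapsto-b\min f$ is convex, and $\sum e^{-(f+f')/2}<\frac12\sum(e^{-f}+e^{-f'})$ unless $f=f'$. So the minimizer is unique, which proves the claim. Finally, differentiating $J(f+t)$ at $t=0$ gives $\sum e^{-f}=P(y=0)-b=1-Py$. ∎

*Proof of Theorem 4.4.* Embedding $\mathbb Z^3$ in $\mathbb Z^d$ does not change the MLE, so take $d=3$. Let $w_j=(1,0,k_j)$ for odd $j$ and $w_j=(0,1,k_j)$ for even $j$. Give $w_j$ the mass $\varepsilon_j=2^{j!}/k_j$.

Starting from $n_0=1$, choose increasing integers $k_j$ and $n_j$ in turn. First take $k_j$ so large that
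$$\varepsilon_j\le2^{-j-2}/n_{j-1},\qquad\varepsilon_j\,\omega(|w_j|)\le2^{-j}.$$
Then take $n_j$ so large that, with probability at least $1-2^{-j}$, we have $\varepsilon_i/2\le\bar p_{n_j}(w_i)\le2\varepsilon_i$ for all $i\le j$. This probability depends only on $n_j$ and $\varepsilon_1,\dots,\varepsilon_j$.

Divide the remaining mass equally among $(0,0,0)$, $(2,0,0)$ and $z^*=(0,2,0)$. Each receives a mass $\beta\ge1/4$. Then $\mathbb E\,\omega(|X|)<\infty$ and $\mathbb E|X|=\infty$.

The cells are the six fibres of $K$ over the lattice points of the triangle with vertices $(0,0)$, $(2,0)$ and $(0,2)$. We index them by those points. The cells over $(1,0)$ and $(0,1)$ have the heavy faces $G_1=K\cap\{x_2=0\}$ and $G_2=K\cap\{x_1=0\}$. The other four cells are light.

The probability that some $w_i$ with $i>j$ occurs among the first $n_j$ observations is at most $2^{-j}$. Since the first two coordinates are bounded, $v_n(F)=\log\{1+P_n(x_3;F)\}+O(1)$ for every face $F$. By the Borel–Cantelli lemma, almost surely along odd $j$,
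$$v_{n_j}\sim v_{n_j}(G_1)\sim j!\log2,\qquad v_{n_j}(G_2)=O((j-1)!).$$
Theorem 4.1 shows that every limit point $\nu$ along these indices maximizes $\nu_{10}$ over $\mathcal D$.

Moving the masses at $(0,0,0)$ and $(2,0,0)$ to their midpoint gives an element of $\mathcal D$ with $\nu_{10}=P(G_1)$. On the other hand, $g=1_{G_1}$ in (2.2) gives $\nu_{00}+\nu_{10}+\nu_{20}\le P(G_1)$. Every maximizer therefore satisfies
$$\nu_{10}=P(G_1),\qquad\nu_{00}=\nu_{20}=0 .$$
Since $Px_1=P(G_1)$, the choice $g=x_1$ gives $\nu_{11}=0$.

Let $\sigma=\sum_{j\text{ even}}\varepsilon_j$. The total mass, and the choices $g=x_2$ and $g=2-x_2$, give
$$\nu_{01}+\nu_{02}=\sigma+\beta,\qquad\nu_{01}+2\nu_{02}=\sigma+2\beta .$$
So $\nu_{02}=\beta$, and $\hat p_{n_j}(z^*)\to\beta$ along odd $j$. Along even $j$, the first two coordinates exchange roles, and the same argument gives $\nu_{02}=0$. ∎
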